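\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scr}{\mathrm{sc}}

\title{A Short Proof of the Screenkhorn Guarantee\\ for Regularized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main guarantee for the \textsc{Screenkhorn} algorithm of Alaya, B\'erar, Gasso and Rakotomamonjy, which compares the screened and exact values of the Sinkhorn dual. The argument tracks one number, the total mass of the screened plan, and uses one Sinkhorn iteration started at the exact solution. The resulting bound is two-sided, has explicit constants, and no longer contains the extra term $\omega_\kappa$ of the original. We also show that the accompanying estimate of the marginal violations is false as printed, and we prove a corrected version.
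\end{abstract}

\section{Introduction}

Entropic regularization~\cite{cuturi} turns optimal transport (OT) between discrete measures into a matrix scaling problem, which can be solved by Sinkhorn's iteration~\cite{sinkhorn} or by its greedy variant~\cite{awr}. To shrink this problem, Alaya et al.~\cite{abgr} adapted the screening tests of sparse learning~\cite{elghaoui}. Their \textsc{Screenkhorn} algorithm freezes some dual variables at a threshold and optimizes the others. Its main guarantee, \cite[Proposition 3]{abgr}, bounds the error in the objective by the marginal violations and a term $\omega_\kappa$ caused by rescaling the marginals.

The only proof of this guarantee that we know is the original one. It follows a scheme of Dvurechensky et al.~\cite{dgk} and Lin et al.~\cite{lhj}: apply convexity and H\"older's inequality, then bound the dual variables in $\ell_\infty$. For the screened problem this takes box bounds on the screened solution, a four-case comparison with the exact solution, and the bound on the exact solution in \cite[Lemma 3.2]{lhj}. That last bound depends on the smallest of \emph{all} the marginal weights, whereas the guarantee is stated with the smallest \emph{unscreened} weight.

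For Sinkhorn iterates, Luo et al.~\cite{lyw} removed the dependence on small weights by noting that these cancel in the difference of two dual vectors fitted to the same marginal. Eckstein and Nutz~\cite[Theorem 3.7 and Remark 3.14]{en} obtained a related weight-free stability estimate by a primal construction. We borrow the cancellation of~\cite{lyw}, but invoke no estimate from any of these papers. Our contributions are as follows.
\begin{itemize}
\item We prove the objective guarantee in about a page. Fitting the exact solution to the screened marginals, by one Sinkhorn iteration, makes it unnecessary to bound that solution or to compare screened and unscreened coordinates case by case.
\item We strengthen the guarantee: it holds in absolute value and without $\omega_\kappa$. In one degenerate limit, where the printed factor $R$ tends to zero, $R$ has to be read as $1+R$, and we show that this cannot be avoided.
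\item We give counterexamples to the marginal estimate \cite[Proposition 2]{abgr} and repair it. The proof of the objective guarantee does not depend on this part.
\end{itemize}

Sections~\ref{sec:ot} and~\ref{sec:screen} recall the exact and screened problems. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:toy} contains the examples. All proofs are in the supplementary material.

\emph{Notation.} The vectors $r(T)$ and $c(T)$ list the row and column sums of a matrix $T$. Its \emph{mass} is the sum of its entries, and $\norm{T}_\infty=\max_{ij}|T_{ij}|$. Exponentials, logarithms, the quotient $\oslash$ and the order $\succeq$ act entrywise. We write $\Delta(w)$ for the diagonal matrix with diagonal $w$, and $\vee,\wedge$ for maximum and minimum.

\section{Regularized discrete OT}\label{sec:ot}

\paragraph{Sinkhorn divergence.}
Fix probability vectors $\mu\in\R^n$ and $\nu\in\R^m$ with positive entries, a cost matrix $C\in\R_+^{n\times m}$, and $\eta>0$. The Sinkhorn divergence is the minimum of $\inr{C,P}+\eta\sum_{ij}P_{ij}\log P_{ij}$ over nonnegative $P$ with $r(P)=\mu$ and $c(P)=\nu$. We set
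\[
K=e^{-C/\eta},\qquad L=\norm{C}_\infty/\eta,\qquad\text{so that}\qquad e^{-L}\le K_{ij}\le 1.
\]

\paragraph{Dual problem.}
With $B(u,v)=\Delta(e^u)K\Delta(e^v)$, the dual problem is to minimize
\[
\Psi(u,v)=\mathbf 1_n^\top B(u,v)\mathbf 1_m-\inr{u,\mu}-\inr{v,\nu}
\]
over $\R^n\times\R^m$. Let $(u^\star,v^\star)$ be any minimizer. The gradient vanishes there, so $B(u^\star,v^\star)$ has marginals $\mu,\nu$ and mass $1$.

\section{Screened dual of Sinkhorn divergence}\label{sec:screen}

\paragraph{Screening with a budget.}
We recall the construction of~\cite{abgr}. Given budgets $1\le n_b\le n$ and $1\le m_b\le m$, let $\xi$ be the $n_b$-th largest entry of $\mu\oslash r(K)$ and $\zeta$ the $m_b$-th largest entry of $\nu\oslash c(K)$. Put $\varepsilon=(\xi\zeta)^{1/4}$ and $\kappa=\sqrt{\zeta/\xi}$, so that $\varepsilon^2/\kappa=\xi$ and $\varepsilon^2\kappa=\zeta$. The unscreened indices are
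\[
I=\{i:\kappa\mu_i\ge\varepsilon^2r_i(K)\},\qquad
J=\{j:\kappa^{-1}\nu_j\ge\varepsilon^2c_j(K)\}.
\]
Thus $|I|\ge n_b$ and $|J|\ge m_b$, with equality if there are no ties. The screened problem is to minimize
\[
\Psi_{\varepsilon,\kappa}(u,v)=\mathbf 1_n^\top B(u,v)\mathbf 1_m-\kappa\inr{u,\mu}-\kappa^{-1}\inr{v,\nu}
\]
subject to $e^{u_i}\ge\varepsilon/\kappa$ and $e^{v_j}\ge\varepsilon\kappa$, with equality imposed for $i\notin I$ and $j\notin J$. We keep the frozen coordinates in $u$ and $v$; substituting their values gives the expanded objective of~\cite{abgr}.

\paragraph{Mass of the screened plan.}
Let $(u^\scr,v^\scr)$ be any solution of the screened problem. Denote by $\mu^\scr$ and $\nu^\scr$ the row and column sums of $B(u^\scr,v^\scr)$, and by $M$ its mass. The objective guarantee uses the optimality of $(u^\scr,v^\scr)$ only through the following lemma, which is the sign condition on the multipliers behind \cite[Lemma 1]{abgr}.

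\begin{lemma}\label{lem:dom}
One has $\mu^\scr\succeq\kappa\mu$ and $\nu^\scr\succeq\kappa^{-1}\nu$. In particular, $M\ge\kappa\vee\kappa^{-1}\ge1$.
\end{lemma}

\section{Theoretical analysis and guarantees}\label{sec:theory}

\paragraph{Objective value.}
As in~\cite{abgr}, let
\[
c_{\mu\nu}=\min_{i\in I}\mu_i\wedge\min_{j\in J}\nu_j,\qquad
R=L+\log\frac{(n\vee m)^2}{nm\,c_{\mu\nu}^{7/2}}
=L+\Big|\log\frac nm\Big|+\frac72\log\frac1{c_{\mu\nu}}.
\]
The statement of \cite[Proposition 3]{abgr} is
\begin{equation}\label{eq:original}
\Psi_{\varepsilon,\kappa}(u^\scr,v^\scr)-\Psi(u^\star,v^\star)
=\bigO\big(R(\norm{\mu-\mu^\scr}_1+\norm{\nu-\nu^\scr}_1+\omega_\kappa)\big),
\end{equation}
where $\omega_\kappa=(|1-\kappa|+|1-\kappa^{-1}|)(M+1)\ge0$. The central step of our proof evaluates the exact objective at the screened solution.

\begin{lemma}\label{lem:gap}
One has $0\le\Psi(u^\scr,v^\scr)-\Psi(u^\star,v^\star)\le(2+4L)(M-1)$.
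\end{lemma}

The two objectives differ by a linear function, and bounding it gives the main result.

\begin{proposition}\label{prop:main}
For all budgets,
\begin{align*}
\big|\Psi_{\varepsilon,\kappa}(u^\scr,v^\scr)-\Psi(u^\star,v^\star)\big|
&\le(4+10R)(M-1)\\
&\le(2+5R)\big(\norm{\mu-\mu^\scr}_1+\norm{\nu-\nu^\scr}_1\big).
\end{align*}
\end{proposition}

If $(n_b,m_b)\ne(1,1)$, then $c_{\mu\nu}\le1/2$ and $R\ge\frac72\log2>2$. Hence \eqref{eq:original} holds with constant $6$, even after deleting $\omega_\kappa$. If $n_b=m_b=1$, it holds with constant $5+2/R$. This is uniform except as $R\to0$, and in that limit \eqref{eq:original} itself is false (Section~\ref{sec:toy}).

\paragraph{Marginal violations.}
We state the results for $\mu$. Those for $\nu$ follow by exchanging rows with columns and $\kappa$ with $\kappa^{-1}$. The claim of \cite[Proposition 2]{abgr} is that $\norm{\mu-\mu^\scr}_1^2=\bigO(E_\mu)$, where
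\[
E_\mu=n_bc_\kappa+(n-n_b)\Big(L+\frac{m_b}{\sqrt{nmc_{\mu\nu}}K_{\min}^{3/2}}+\frac{m-m_b}{\sqrt{nm}K_{\min}}+\log\frac{\sqrt{nm}}{m_bc_{\mu\nu}^{5/2}}\Big)
\]
and $c_\kappa=\kappa-\log\kappa-1$. That paper defines $K_{\min}$ as a minimum over $I\times J$, but evaluates it as $e^{-L}$ in its Remark~1. We take $K_{\min}=e^{-L}$; the counterexamples of Section~\ref{sec:toy} apply under either reading. To state the correction, define the surplus of the screened rows and the deficit of the unscreened columns,
\[
S_\mu=\sum_{i\notin I}\big(\varepsilon^2r_i(K)-\kappa\mu_i\big),\qquad
D_\nu=\sum_{j\in J}\big(\kappa^{-1}\nu_j-\varepsilon^2c_j(K)\big).
\]
Both are sums of nonnegative terms known before the optimization starts.

\begin{proposition}\label{prop:marg}
One has $\kappa+S_\mu\le M\le\kappa+S_\mu+D_\nu\le\kappa^{-1}+\kappa e^Ln/n_b$, and
\begin{align}
\norm{\mu-\mu^\scr}_1&\le|1-\kappa|+S_\mu+D_\nu,\label{eq:marg1}\\
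\norm{\mu-\mu^\scr}_1^2&\le6ME_\mu+3D_\nu^2.\label{eq:marg2}
\end{align}
If $n_b<n$, the right side of \eqref{eq:marg2} is at most $9M^2E_\mu$.
\end{proposition}

The printed estimate is therefore valid when $n_b<n$ and $M$ is bounded. The latter holds, for instance, when $\kappa$, $\kappa^{-1}$, $L$ and the decimation factor $n/n_b$ are bounded.

\section{Analysis of toy problems}\label{sec:toy}

Three examples show that the corrections above are needed. Each has $C=0$ and $\kappa=1$, so both marginal violations equal $M-1$ by Lemma~\ref{lem:dom}.

\paragraph{Screening columns perturbs the rows.}
Let $\mu$ be uniform, $n_b=n$, $\nu=(\frac12,\frac13,\frac16)$ and $m_b=2$. Then $\xi=\zeta=\varepsilon^2=1/(3n)$, $S_\mu=0$ and $D_\nu=\frac16$. The screened column has surplus $\frac16$, so the row and column versions of Proposition~\ref{prop:marg} give $M=\frac76$. Thus $\norm{\mu-\mu^\scr}_1=\frac16$, whereas $E_\mu=0$. The proof in~\cite{abgr} uses $\mu_i^\scr=\kappa\mu_i$ for every $i\in I$, which can fail when an unscreened variable ends at its lower bound.

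\paragraph{The mass can be large.}
Let $n=m$ and $n_b=m_b=b<n$. Let $\mu=\nu$ have $b$ entries equal to $a\in(1/n,1/b)$, with the remaining weight spread evenly. Then $\varepsilon^2=a/n$, $D_\nu=0$ and $S_\mu=na-1$, so $M=na$. For fixed $b$ and $a=1/(2b)$, the squared violation grows like $n^2$, whereas $E_\mu=\bigO(n\log n)$. Here the faulty step is the generalized Pinsker inequality quoted in~\cite{abgr}, which does not hold for vectors of very different masses. In both this example and the previous one, \eqref{eq:marg1} is an equality.

\paragraph{The factor $R$ can tend to zero.}
In the last example take $n=2$, $b=1$ and $a\uparrow1$. Since $M$ equals the mass of $\varepsilon^2K$, all variables are at their lower bounds. The screened value is $2a-\log(a/2)\to2+\log2$, and the exact value is $1-2\inr{\mu,\log\mu}\to1$. Meanwhile $R\to0$, $\omega_\kappa=0$, and both violations tend to $1$. So \eqref{eq:original} fails in this limit unless $R$ is read as $1+R$.

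\section{Conclusion}

The error in the \textsc{Screenkhorn} objective is controlled by the excess mass $M-1$ of the returned plan. The proof needs only the lower bounds on the dual variables and the two inequalities of Lemma~\ref{lem:dom}. Proposition~\ref{prop:main} therefore also applies to any inexact solution that satisfies these conditions.

\section{Supplementary material}

Throughout, we abbreviate $(u,v)=(u^\scr,v^\scr)$, $P=B(u,v)$, $p=\mu^\scr$ and $q=\nu^\scr$. The first three subsections form the complete proof of the objective guarantee.

\subsection{Proof of Lemma~\ref{lem:dom}}

If $i\in I$, increasing $u_i$ is feasible, so $\partial_{u_i}\Psi_{\varepsilon,\kappa}=p_i-\kappa\mu_i\ge0$. If $i\notin I$, the constraints give $p_i\ge\varepsilon^2r_i(K)>\kappa\mu_i$. The same argument applies to columns, and summing gives the bound on $M$.\qed

\subsection{Proof of Lemma~\ref{lem:gap}}

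The lower bound is the optimality of $(u^\star,v^\star)$. For the upper bound, run one Sinkhorn iteration from $v^\star$ towards the marginals $(p,q)$:
\[
e^{\tilde u}=p\oslash Ke^{v^\star},\qquad e^{\tilde v}=q\oslash K^\top e^{\tilde u}.
\]
Then $B(\tilde u,v^\star)$ has row sums $p$ and $B(\tilde u,\tilde v)$ has column sums $q$, so both have mass $M$. With $s=\tilde u-u$ and $t=\tilde v-v$,
\[
\Psi(u,v)-\Psi(u^\star,v^\star)=M-1
+\underbrace{\inr{\mu,u^\star-\tilde u}+\inr{\nu,v^\star-\tilde v}}_{A_1}
+\underbrace{\inr{\mu,s}+\inr{\nu,t}}_{A_2}.
\]

\emph{The term $A_1$.} By Lemma~\ref{lem:dom},
\[
e^{u_i^\star-\tilde u_i}=\frac{\mu_i}{p_i}\le\frac1\kappa,\qquad
\sum_j\nu_je^{v_j^\star-\tilde v_j}=\sum_j\frac{\nu_j}{q_j}\,c_j\big(B(\tilde u,v^\star)\big)\le\kappa M.
\]
Jensen's inequality gives $A_1\le-\log\kappa+\log(\kappa M)=\log M\le M-1$.

\emph{The term $A_2$.} Since $e^x\ge1+x$,
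\[
M=\sum_{ij}P_{ij}e^{s_i+t_j}\ge M+\inr{p,s}+\inr{q,t},
\]
and hence $A_2\le\inr{\mu-p/M,s}+\inr{\nu-q/M,t}$. As in~\cite{lyw}, the marginals cancel in $s$ and $t$:
\[
s=\log(Ke^v)-\log(Ke^{v^\star}),\qquad t=\log(K^\top e^u)-\log(K^\top e^{\tilde u}).
\]
For positive $w$, every entry of $Kw$ lies in $[e^{-L}\norm{w}_1,\norm{w}_1]$, and likewise for $K^\top$. So each of $s,t$ is within $L$ of a constant vector in $\ell_\infty$. The vector $\mu-p/M$ has sum zero and is bounded above by the nonnegative vector $(1-\kappa/M)\mu$, so its $\ell_1$-norm is at most $2(1-\kappa/M)$. The same holds for $\nu-q/M$ with $\kappa^{-1}$ in place of $\kappa$. Subtracting the constant vectors, as in \cite[Lemma 2]{dgk}, and using $\kappa+\kappa^{-1}\ge2$, we get
\[
A_2\le2L\Big(2-\frac{\kappa+\kappa^{-1}}M\Big)\le4L\Big(1-\frac1M\Big)\le4L(M-1).
\]
Adding the three terms proves the lemma.\qed

\subsection{Proof of Proposition~\ref{prop:main}}

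Put $k=\kappa\vee\kappa^{-1}$, so that $1\le k\le M$. The ratios $\xi$ and $\zeta$ are attained at indices of $I$ and $J$, whence
\begin{equation}\label{eq:xizeta}
c_{\mu\nu}\le m\xi\le e^L,\qquad c_{\mu\nu}\le n\zeta\le e^L.
\end{equation}
Since $\kappa^2=\zeta/\xi$ and $M\ge nm\,\varepsilon^2e^{-L}$, it follows that
\[
k^2\le e^R,\qquad M\varepsilon^2\ge nm\,\xi\zeta\,e^{-L}\ge c_{\mu\nu}^2e^{-L}\ge e^{-R}.
\]
Every coordinate of $u$ and $v$ is therefore at least $\log(\varepsilon/k)\ge-R-\frac12\log M$. Also $u_i+v_j\le L+\log M$, because $P_{ij}\le M$. Together these give
\[
\norm{u}_\infty\vee\norm{v}_\infty\le2R+\frac32\log M\le3R+\frac{2(M-1)}k,
\]
where the last step uses $\log M=\log k+\log(M/k)\le R/2+(M-1)/k$.

Now $(\Psi_{\varepsilon,\kappa}-\Psi)(u,v)=(1-\kappa)\inr{u,\mu}+(1-\kappa^{-1})\inr{v,\nu}$. The number $|1-\kappa|+|1-\kappa^{-1}|=k-k^{-1}$ is at most $k$, and also at most $2(k-1)\le2(M-1)$. Hence
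\[
|\Psi_{\varepsilon,\kappa}(u,v)-\Psi(u,v)|\le(6R+2)(M-1).
\]
Adding Lemma~\ref{lem:gap} and using $L\le R$ proves the first inequality. The second holds because $p-\mu$ and $q-\nu$ each have sum $M-1$.\qed

\subsection{Proof of Proposition~\ref{prop:marg}}

\emph{The mass.} Summing $p_i\ge\kappa\mu_i\vee\varepsilon^2r_i(K)$ gives $M\ge\kappa+S_\mu$. The matrix $P-\varepsilon^2K$ is nonnegative, and its $(i,j)$ entry vanishes unless $u_i$ or $v_j$ exceeds its lower bound. If $u_i$ does, then $i\in I$ and $p_i=\kappa\mu_i$ by stationarity, so row $i$ of this matrix sums to $\kappa\mu_i-\varepsilon^2r_i(K)$. Columns behave in the same way. Therefore
\[
M\le\sum_i\varepsilon^2r_i(K)+\sum_{i\in I}\big(\kappa\mu_i-\varepsilon^2r_i(K)\big)+D_\nu=\kappa+S_\mu+D_\nu.
\]
Some $i'\in I$ has $\mu_{i'}\le1/n_b$, so $\varepsilon^2r_i(K)\le e^L\varepsilon^2r_{i'}(K)\le\kappa e^L/n_b$ for every $i$. Thus $\kappa+S_\mu\le\kappa e^Ln/n_b$, while $D_\nu\le\kappa^{-1}$ by definition.

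\emph{The violations.} Lemma~\ref{lem:dom} gives $\norm{p-\kappa\mu}_1=M-\kappa\le S_\mu+D_\nu$, and \eqref{eq:marg1} follows by the triangle inequality.

Write $E_\mu=n_bc_\kappa+(n-n_b)T$. Since $c_{\mu\nu}\le1/m_b$, we have $T\ge e^L\sqrt{m/n}+\log\sqrt{nm}$. By \eqref{eq:xizeta}, $m\varepsilon^2\le e^L\sqrt{m/n}\le T$, so $S_\mu\le(n-n_b)T$. We also have $S_\mu\le M$ and
\[
c_\kappa=\int_1^\kappa\frac{x-1}x\,dx\ge\frac{(1-\kappa)^2}{2(1\vee\kappa)}\ge\frac{(1-\kappa)^2}{2M}.
\]
Squaring \eqref{eq:marg1} now yields
\[
\norm{\mu-p}_1^2\le3\big(2Mc_\kappa+M(n-n_b)T+D_\nu^2\big)\le6ME_\mu+3D_\nu^2.
\]
Finally, if $n_b<n$, then $E_\mu\ge T\ge\sqrt{m/n}-\log\sqrt{m/n}\ge1$. As $D_\nu\le\kappa^{-1}\le M$, the last bound is at most $9M^2E_\mu$.\qed

\end{document}
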